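# A Short Proof of the Convergence Rate of Stein Variational Gradient Descent with Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Variational Gradient Descent (SVGD) samples from a target $\pi$ by transporting a distribution $\rho_t$ along a kernelized velocity field. Sun and Richtárik multiplied this field by the importance weight $(\pi/\rho_t)^\beta$. They showed that the Stein Fisher information, averaged over $[0,T]$, is then $O(1/T)$, with a constant independent of $\rho_0$ and $\pi$ when $\beta\in(-1,0)$. We give a shorter proof of their theorem, with the same constants. After the weight is absorbed into a deformed logarithm, the bound follows from one integration by parts, one substitution and the sign of that logarithm. The calculation is the same for every real $\beta$.

## 1 Introduction

Bayesian computation often requires samples from a density
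$$\pi(x)\propto e^{-V(x)},\qquad x\in\mathbb R^d,$$
whose normalizing constant is unknown. SVGD (Liu & Wang, 2016) produces approximate samples with a deterministic system of interacting particles. In continuous time and with infinitely many particles, their distribution $\rho_t$ satisfies
$$\frac1T\int_0^T I_{Stein}(\rho_t\mid\pi)\,dt\le\frac{D_{\mathrm{KL}}(\rho_0\mid\pi)}{T},\tag{1}$$
where $I_{Stein}$ is the Stein Fisher information (Liu, 2017; Korba et al., 2020).

A poor initialization makes the numerator in (1) large. The $\beta$-SVGD flow of Sun & Richtárik (2022) removes this dependence: for $\beta\in(-1,0)$, their main theorem replaces the numerator by $-1/(\beta(\beta+1))$.

Their proof computes the Wasserstein gradient of the Rényi divergence $\mathrm D_{\beta+1}$, derives a differential equation for this divergence, and converts it into one for $e^{\beta\mathrm D_{\beta+1}}$. It then treats three ranges of $\beta$, using monotonicity along the flow, Jensen's inequality and l'Hôpital's rule. We show that a single direct calculation suffices.

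### 1.1 Summary of contributions

We start from the integral to be bounded and carry out the time integration first, at each fixed point $x$.

- **One calculation for all $\beta$.** The argument is the four-line display (8). It differentiates no divergence, and it needs no Wasserstein gradient, monotonicity along the flow, Jensen's inequality or limit in $\beta$. The three cases of the theorem come from evaluating one elementary integral.
- **The full statement.** We obtain Theorem 1 of Sun & Richtárik (2022) and the sharper form in its footnote. Their separate result for $\beta\le-1$ follows from the same identity.
- **Explicit regularity.** The original proof is formal in its treatment of boundary terms and exchanges of limits. We justify ours under an integrability condition that has the same form for all $\beta$. For bounded kernels, it says only that the integral being estimated converges absolutely.

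### 1.2 Related works

The closest work is Sun & Richtárik (2022), which contains the only earlier proof of the theorem that we know. The cancellation between $(\pi/\rho_t)^\beta$ and $(\rho_t/\pi)^\beta$ is their idea, and for $\beta\notin\{-1,0\}$ our Lemma 1 is an integrated form of their dissipation identity. For $\beta<-1$ they already work directly with $\int(\rho_t/\pi)^{\beta+1}d\pi$, a functional that degenerates at $\beta=0$ and $\beta=-1$. Our contribution is the shorter, uniform derivation and its justification.

The case $\beta=0$ goes back to Liu (2017); see also Lu et al. (2019) and Korba et al. (2020). Chewi et al. (2020) rewrote SVGD in terms of the ratio $\rho_t/\pi$. Carrillo et al. (2024) and Chizat et al. (2026) obtained further rates for the unweighted flow with particular kernels.

Our tools are classical. The deformed logarithm is the transform of Box & Cox (1964), and its primitive generates the power divergences of Cressie & Read (1984). Normalizing an entropy to vanish to second order at $1$ is standard in entropy methods (Arnold et al., 2001). Yi et al. (2023) use the fact that transforming a log density ratio rescales its gradient. The truncation in Appendix B is the usual renormalization device for transport equations (DiPerna & Lions, 1989). The proof invokes no result from these papers.

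## 2 Preliminaries

Throughout, $\pi\propto e^{-V}$ is a probability density with $V\in C^1(\mathbb R^d)$, and $T>0$ is fixed.

### 2.1 Notation

We identify a distribution with its density. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and integrals without limits are over $\mathbb R^d$. By $\min_{t\in[0,T]}a_t\le b$ we mean that $a_t\le b$ for some $t\in[0,T]$.

### 2.2 Rényi divergence

We need the Rényi divergence only to name the constants in the theorem.

**Definition 1 (Rényi divergence).** For positive probability densities $\rho,\mu$ and $\alpha\in(0,1)\cup(1,\infty)$, set
$$\mathrm D_\alpha(\rho\mid\mu):=\frac1{\alpha-1}\log\int\Big(\frac\rho\mu\Big)^{\alpha}d\mu,\qquad D_{\mathrm{KL}}(\rho\mid\mu):=\int\log\frac\rho\mu\,d\rho .$$

### 2.3 Background on SVGD

Let $k$ be a non-negative definite kernel on $\mathbb R^d$. SVGD moves a density $\rho$ with velocity $-g_\rho$, where
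$$g_\rho(x):=\int k(x,y)\,\nabla\log\frac\rho\pi(y)\,d\rho(y).$$

**Definition 2 (Stein Fisher information).** We set
$$I_{Stein}(\rho\mid\pi):=\int\Big\langle\nabla\log\frac\rho\pi,\;g_\rho\Big\rangle\,d\rho .\tag{2}$$
Inserting the formula for $g_\rho$ gives the usual double integral.

## 3 Continuous time dynamics of the $\beta$-SVGD flow

This section states the theorem and presents the calculation behind it. Complete proofs are in Appendices A and B.

### 3.1 $\beta$-SVGD flow

Write $r_t:=\rho_t/\pi$ and $g_t:=g_{\rho_t}$.

**Definition 3 ($\beta$-SVGD flow).** Let $\beta\in\mathbb R$. Positive probability densities $(\rho_t)_{t\in[0,T]}$ follow the $\beta$-SVGD flow if
$$\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0,\qquad v_t:=-r_t^{-\beta}g_t .\tag{3}$$

As in Sun & Richtárik (2022), the result concerns a given solution and makes no claim about existence. They leave the regularity of the solution implicit. We make it precise as follows.

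**Assumption 1.** The solution is classical: $\rho_t(x)$ is $C^1$ in $(t,x)$, each $g_t$ is $C^1$, and (3) holds pointwise. Moreover,
$$\int_0^T\!\!\int\Big(\|g_t\|+\big|\langle\nabla\log r_t,g_t\rangle\big|\Big)\,d\rho_t\,dt<\infty .\tag{4}$$

Both terms in (4) correspond to steps of the original proof, which discards the boundary term of $\rho_tg_t$ and integrates $\langle\nabla\log r_t,g_t\rangle\rho_t$ over space and time. For bounded $k$ the first term is redundant, by the standard reproducing kernel estimate $\|g_t(x)\|^2\le k(x,x)\,I_{Stein}(\rho_t\mid\pi)$. We impose no bound on the weights $r_t^{-\beta}$.

**Theorem 1 (Main result; Sun & Richtárik, 2022).** *Let $\beta>-1$, and let $(\rho_t)$ follow the $\beta$-SVGD flow and satisfy Assumption 1. Then*
$$\min_{t\in[0,T]}I_{Stein}(\rho_t\mid\pi)\le\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le
\begin{cases}
\dfrac{e^{\beta\mathrm D_{\beta+1}(\rho_0\mid\pi)}}{T\beta(\beta+1)}&\beta>0,\\[2mm]
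\dfrac{D_{\mathrm{KL}}(\rho_0\mid\pi)}{T}&\beta=0,\\[2mm]
-\dfrac1{T\beta(\beta+1)}&\beta\in(-1,0).
\end{cases}\tag{5}$$

### 3.2 Importance weights and the deformed logarithm

For $s,a>0$, define
$$L(s):=\int_1^s c^{\beta-1}\,dc,\qquad F(a):=\int_1^aL(s)\,ds.\tag{6}$$
Since $L(s)$ has the sign of $s-1$, we have $F\ge0$ for every $\beta$. Since $\nabla L(r_t)=r_t^\beta\,\nabla\log r_t$, we also have
$$\langle\nabla\log r_t,g_t\rangle=-\langle\nabla L(r_t),v_t\rangle .\tag{7}$$
The calculation is now
$$\begin{aligned}
\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt
&=-\int_0^T\!\!\int\langle\nabla L(r_t),v_t\rangle\,d\rho_t\,dt&&\text{by (2) and (7)}\\
&=-\int_0^T\!\!\int L(r_t)\,\partial_tr_t\,d\pi\,dt&&\text{by parts, using (3)}\\
&=\int\Big(\int_{r_T(x)}^{r_0(x)}L(s)\,ds\Big)d\pi(x)&&\text{substituting } s=r_t(x)\\
&\le\int F(r_0)\,d\pi&&\text{since }F(r_T)\ge0.
\end{aligned}\tag{8}$$
The last integral equals $D_{\mathrm{KL}}(\rho_0\mid\pi)$ when $\beta=0$. For any other $\beta>-1$ it equals
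$$\frac{e^{\beta\mathrm D_{\beta+1}(\rho_0\mid\pi)}}{\beta(\beta+1)}+\frac{-1}{\beta(\beta+1)} .\tag{9}$$
Exactly one of these two summands is negative, and deleting it gives (5).

If one integrates by parts and exchanges limits freely, as the original proof does, this is the entire argument. Under Assumption 1 alone, we do not know that the second line of (8) converges absolutely. Appendix B therefore runs the same steps with cutoffs, which gives the following identity.

**Lemma 1.** *For every $\beta\in\mathbb R$, a $\beta$-SVGD flow satisfying Assumption 1 obeys*
$$\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt+\int F(r_T)\,d\pi=\int F(r_0)\,d\pi,\tag{10}$$
*where both sides may be $+\infty$.*

This identity also contains the two complements to Theorem 1 given by Sun & Richtárik (2022), in their footnote and in their Remark 1.

**Remark 1 (Sharper form).** For $\beta\in(-1,0)$,
$$\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt=\frac{e^{\beta\mathrm D_{\beta+1}(\rho_T\mid\pi)}-e^{\beta\mathrm D_{\beta+1}(\rho_0\mid\pi)}}{T\,|\beta(\beta+1)|}.$$

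**Remark 2 (The range $\beta\le-1$).** We have
$$\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le
\begin{cases}
\dfrac{D_{\mathrm{KL}}(\pi\mid\rho_0)}T&\beta=-1,\\[2mm]
\dfrac{e^{(-\beta-1)\mathrm D_{-\beta}(\pi\mid\rho_0)}}{T\beta(\beta+1)}&\beta<-1.
\end{cases}$$
The values $\beta=0$ and $\beta=-1$ are obtained directly, so we never need to know how the solution depends on $\beta$.

## 4 Conclusion

The weight in the $\beta$-SVGD flow replaces $\log$ by $L$ in the classical calculation for SVGD. That calculation uses only the fact that the logarithm changes sign at $1$, and $L$ shares this property. For $\beta\in(-1,0)$, the summand of (9) that contains $\rho_0$ and $\pi$ is negative, which explains why the rate is independent of both. Our argument concerns continuous time only, and we do not address the descent lemma for the discretized algorithm.

## References

- A. Arnold, P. Markowich, G. Toscani and A. Unterreiter. On convex Sobolev inequalities and the rate of convergence to equilibrium for Fokker–Planck type equations. *Comm. Partial Differential Equations* 26, 2001.
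- G. E. P. Box and D. R. Cox. An analysis of transformations. *J. Roy. Statist. Soc. B* 26, 1964.
- J. A. Carrillo, J. Skrzeczkowski and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.
- S. Chewi, T. Le Gouic, C. Lu, T. Maunu and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.
- L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- N. Cressie and T. R. C. Read. Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. B* 46, 1984.
- R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.
- A. Korba, A. Salim, M. Arbel, G. Luise and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.
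- Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.
- Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
- J. Lu, Y. Lu and J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51, 2019.
- L. Sun and P. Richtárik. Improved Stein variational gradient descent with importance weights. arXiv:2210.00462, 2022.
- M. Yi, Z. Zhu and S. Liu. MonoFlow: rethinking divergence GANs via the perspective of Wasserstein gradient flows. *ICML*, 2023.

## A Calculus

Integrating in (6) gives
$$F(a)=\begin{cases}
\dfrac{a^{\beta+1}-1}{\beta(\beta+1)}-\dfrac{a-1}{\beta}&\beta\notin\{-1,0\},\\[2mm]
a\log a-(a-1)&\beta=0,\\
-\log a+(a-1)&\beta=-1.
\end{cases}$$
Let $r=\rho/\pi$ for a positive probability density $\rho$. Since $\int(r-1)\,d\pi=0$, we obtain the following equality in $[0,\infty]$:
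$$\int F(r)\,d\pi=\begin{cases}
\dfrac{\int r^{\beta+1}d\pi-1}{\beta(\beta+1)}&\beta\notin\{-1,0\},\\[2mm]
D_{\mathrm{KL}}(\rho\mid\pi)&\beta=0,\\
D_{\mathrm{KL}}(\pi\mid\rho)&\beta=-1.
\end{cases}\tag{11}$$

## B Missing Proofs

**Proof of Lemma 1.** Put $q_t:=\langle\nabla\log r_t,g_t\rangle$. Let $h:(0,\infty)\to[0,1]$ be continuous with compact support, and define $L_h,F_h$ by (6) with $h(c)c^{\beta-1}$ in place of $c^{\beta-1}$.

The function $L_h$ is $C^1$ and bounded, and it is constant near $0$ and near $\infty$. Subtract a constant from it to get a function $\ell$ that vanishes near $0$ if $\beta\ge0$, and near $\infty$ if $\beta<0$. Then $|\ell(s)|\le Cs^\beta$ for some $C$, and
$$\langle\nabla\ell(r_t),v_t\rangle=-h(r_t)\,q_t,\qquad\|\ell(r_t)\,v_t\|\le C\|g_t\| .$$

Let $\chi_R(x):=\chi(x/R)$, where $\chi\in C_c^1(\mathbb R^d)$ and $\chi(0)=1$. Multiply (3) by $\chi_R\,\ell(r_t)$, integrate by parts in $x$, and integrate in $t$ with the substitution $s=r_t(x)$. The compact support of $\chi_R$ justifies these steps, and we get
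$$\int_0^T\!\!\int\chi_R\,h(r_t)\,q_t\,d\rho_t\,dt=\int\chi_R\Big(\int_{r_T}^{r_0}\ell(s)\,ds\Big)d\pi+\int_0^T\!\!\int\langle\nabla\chi_R,\ell(r_t)\,v_t\rangle\,d\rho_t\,dt .$$

Let $R\to\infty$. The last term is $O(1/R)$ by (4). Dominated convergence applies to the other two, by (4) and the bound $\big|\int_{r_T}^{r_0}\ell\big|\le(r_0+r_T)\sup|\ell|$. In the limit we may replace $\ell$ by $L_h$, because $\int(r_0-r_T)\,d\pi=0$. Hence
$$\int_0^T\!\!\int h(r_t)\,q_t\,d\rho_t\,dt+\int F_h(r_T)\,d\pi=\int F_h(r_0)\,d\pi .$$

Finally, let $h$ increase pointwise to $1$ along a sequence, so that $0\le F_h\uparrow F$. Dominated convergence in the first term and monotone convergence in the other two give (10). $\square$

**Proof of Theorem 1.** An integrable function cannot exceed its mean everywhere, which gives the first inequality in (5). Lemma 1 and $F\ge0$ give
$$\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le\int F(r_0)\,d\pi .$$
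By (11) and Definition 1, the right side is $D_{\mathrm{KL}}(\rho_0\mid\pi)$ if $\beta=0$, and is (9) otherwise. Delete the negative summand of (9), which is the second if $\beta>0$ and the first if $\beta\in(-1,0)$. Dividing by $T$ proves (5). $\square$

**Proof of Remarks 1 and 2.** For $\beta\in(-1,0)$, the quantity (11) is finite. Inserting it on both sides of (10) and subtracting gives Remark 1. For $\beta\le-1$, use (10), $F\ge0$ and (11) as in the proof of Theorem 1, noting that $\int r_0^{\beta+1}d\pi=e^{(-\beta-1)\mathrm D_{-\beta}(\pi\mid\rho_0)}$ when $\beta<-1$. $\square$
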